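# The One-Pass Space Complexity of Ambidextrous Degree Sequence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Wang tighten upper bounds on join cardinalities by counting claw pairs, that is, by using the bivariate moment $M=\sum_{(a,b)\in R}\deg(a)^{p-1}\deg(b)^{q-1}$ of a binary relation. We ask how much memory this takes, and whether the bound can be cheaper than the moment. Our model is a randomized one-pass sketch of insertions and deletions that leave at most $N$ rows. For all fixed real $p\ge q>1$ and every small enough fixed relative error, we answer both questions up to polylogarithmic factors.

Estimating $M$ takes $N^{\min\{1,\,\max\{1/2,\;q(1-1/p)\}\}}$ bits, which is sublinear exactly when $1/p+1/q>1$. It takes only $N^{\max\{1/2,\;1-1/p\}}$ bits to produce a number that, with high probability, can replace $M$ in the entropy inequality and is no looser up to that error. The saving comes from a trimmed form of the ambidextrous inequality. For quadrilaterals, the moment needs linear space, while an equally good bound needs about $\sqrt N$ bits.

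## 1 Introduction

A pessimistic cardinality estimator bounds the size of a join from statistics of the input relations. Finer statistics give better bounds, but they also have to be kept current while rows come and go. It therefore matters whether they can be maintained in much less memory than the relation occupies.

Take the number of quadrilaterals in a relation $R(A,B)$ as a running example:

$$\#_\square:=|R(A_1,B_1)\land R(A_1,B_2)\land R(A_2,B_1)\land R(A_2,B_2)|.$$

The AGM bound [AGM13] is $\#_\square\le|R|^2$. The $\ell_p$-bounds of Abo Khamis, Nakos, Olteanu, and Suciu [ANO24], also called *dexterous* bounds, add

$$\#_\square^2\le\sum_a\deg(a)^3\cdot\sum_b\deg(b)^3. \tag{1}$$

Lin and Wang [LW25] introduced the *bivariate moments*

$${}_p\|R\|_q:=\sum_{(a,b)\in R}\deg(a)^{p-1}\deg(b)^{q-1}$$

and proved the *ambidextrous* inequality

$$pH(Y|X)+I(X;Y)+qH(X|Y)\le\ln{}_p\|R\|_q \tag{2}$$

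for $p,q\ge1$ and every random pair $(X,Y)\in R$. It gives $\#_\square\le{}_2\|R\|_2$, which is never worse than (1). They later extended the method to caterpillars [LW26].

These statistics can all be computed in linear time from a stored relation, and [LW25] names sketching as a possible way to speed this up. We ask how small a sketch can be. We also ask whether it has to estimate the moment at all, since an optimizer only needs a valid right-hand side for (2).

### 1.1 Earlier sketches

At $q=1$ the statistic is the frequency moment $\sum_a\deg(a)^p$. For $N$ rows, its space complexity is $N^{\max\{0,1-2/p\}}$ up to logarithmic factors [AMS99, CKS03, IW05, Ind06]. For $q>1$, the statistic depends on which degrees meet in a row, and these sketches do not record that.

Two works come closer. Kallaugher, Kapralov, and Price [KKP18] determine the sketching complexity of subgraph counting when degrees are bounded. Saxena, Singer, Sudan, and Velusamy [SSSV23], in their work on Max-DICUT, estimate a smoothed histogram of edges by the degrees and biases of both endpoints. They use $\tilde O(\sqrt n)$ space for $n$ vertices. Their error is an additive fraction of all edges, whereas a single row can dominate a bivariate moment. We do, however, borrow their idea of sampling a vertex with a probability that grows with its degree.

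### 1.2 Our contributions

Assume $p\ge q>1$, exchanging the columns if necessary. We consider randomized one-pass sketches that accept insertions and deletions. Here $N$ bounds the number of rows at the end, and intermediate relations may be larger. Space is stated up to polylogarithmic factors, for a small fixed $\varepsilon>0$.

Our first result is that estimating ${}_p\|R\|_q$ within a factor $1+\varepsilon$ takes $N^\mu$ bits, where

$$\mu:=\min\{1,\max\{1/2,\gamma\}\},\qquad\gamma:=q(1-1/p). \tag{3}$$

So sublinear sketches cease to exist exactly where $p$ and $q$ become Hölder conjugates.

Call a number $U$ *safe* if (2) holds for every random pair in $R$ with $\ln U$ on the right. Our second result is that producing a safe $U\le(1+\varepsilon)\,{}_p\|R\|_q$ takes $N^\nu$ bits, where

$$\nu:=\max\{1/2,\;1-1/p\}. \tag{4}$$

This exponent does not depend on $q$, and it lies exactly halfway between the dexterous exponent and $1$. It is smaller than $\mu$ whenever $\gamma>1/2$. The table lists some values, including the pair $(5/3,4/3)$ that [LW25] uses for triangles.

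| $(p,q)$ | exponent for $\sum_a\deg(a)^p$ | safe number, $\nu$ | moment, $\mu$ |
|---|---|---|---|
| $(3/2,3/2)$ | $0$ | $1/2$ | $1/2$ |
| $(5/3,4/3)$ | $0$ | $1/2$ | $8/15$ |
| $(2,2)$ | $0$ | $1/2$ | $1$ |
| $(3,3)$ | $1/3$ | $2/3$ | $1$ |

The lower bound in (4) applies to every statistic that is safe and at least as tight as the moment, such as its minimum with a caterpillar bound from [LW26]. For integer exponents, it even applies to estimators that do not use entropy (Corollary 12). Our output is safe with high probability only, and Proposition 13 shows that certainty costs linear space.

Section 2 fixes the model and recalls the tools. Section 3 states the two theorems and builds the sketches. Section 4 proves the lower bounds.

## 2 The Framework and the Old Tools

Fix $p\ge q>1$, and put $r:=p+q-1$ and $\bar p:=\max\{2,p\}$. Implied constants may depend on $p$, $q$, and $\varepsilon$, and $\tilde O$ hides powers of $\log N$.

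### 2.1 Safe numbers

View $R$ as a bipartite graph with left vertices $A$ and right vertices $B$. Write $d$ for degree. The *weight* of a row is $w(a,b):=d(a)^{p-1}d(b)^{q-1}$, and $M:=\sum_Rw={}_p\|R\|_q$. Note that $|R|$, $\sum_ad(a)^p$, and $\sum_bd(b)^q$ are all at most $M$, and that $M\le|R|^r$. The left-hand side of (2) equals

$$\Phi:=H(X,Y)+(p-1)H(Y|X)+(q-1)H(X|Y).$$

The framework of [ANO24, LW25] bounds the entropy of a random row of a join by a nonnegative combination of such expressions, and then applies (2). The outcome is a bound $\prod_iM_i^{c_i}$. Replacing each $M_i$ by a safe $U_i\le(1+\varepsilon)M_i$ keeps the bound valid and loses a factor of at most $(1+\varepsilon)^{\sum c_i}$.

A $k\times l$ *biclique* consists of $k$ left vertices, $l$ right vertices, and all rows between them.

**Lemma 1 (bicliques).** *If $R$ contains vertex-disjoint bicliques of sizes $k_i\times l_i$, then every safe number is at least $\sum_ik_i^ql_i^p$.*

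*Proof.* Pick biclique $i$ with probability $P_i$ proportional to $k_i^ql_i^p$, and then a uniform row in it. This gives $\Phi=\sum_iP_i\ln(k_i^ql_i^p/P_i)=\ln\sum_ik_i^ql_i^p$. ∎

### 2.2 Sketches

Let $A$ and $B$ be disjoint sets of size $N^2$ (any larger fixed polynomial works as well). A stream starts from the empty relation, inserts absent rows, and deletes present rows. A *sketch* reads the stream once. It must answer correctly with probability at least $2/3$ on every stream whose final relation satisfies $1\le|R|\le N$.

In both of our problems the correct answers form an interval. So the median of $O(\log(1/\delta))$ independent copies is correct with probability $1-\delta$. Our upper bounds count the stored random seeds, while our lower bounds allow free randomness.

### 2.3 Two communication problems

In both problems below, Alice holds $z\in\{0,1\}^n$ and sends one message to Bob. They share randomness and may err with probability $1/3$.

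- **Index** [KNR99]. Bob holds $i$ and must output $z_i$. The message needs $\Omega(n)$ bits.
- **Hidden matching** [GKK08]. Here $4\mid n$, and Bob holds $n/4$ disjoint pairs $\{i,j\}$, each with a bit $\sigma_{ij}$. Either $\sigma_{ij}=z_i\oplus z_j$ for all pairs (*aligned*) or for none (*crossed*). Deciding which needs $\Omega(\sqrt n)$ bits.

A sketch yields a protocol: Alice feeds it her rows and sends its memory, and Bob continues with his rows.

## 3 Our New Sketches

**Theorem 2 (the moment).** *Fix $p\ge q>1$ and any $\varepsilon>0$, however large. Returning a number in $[M,(1+\varepsilon)M]$ can be done with $\tilde O(N^\mu)$ bits and requires $\Omega(N^\mu)$ bits, with $\mu$ as in (3). If $\gamma\le1/2$ or $\gamma\ge1$, the lower bound holds without deletions.*

**Theorem 3 (the bound).** *Fix $p\ge q>1$ and $\varepsilon>0$. Returning a safe number $U\le(1+\varepsilon)M$ can be done with $\tilde O(N^\nu)$ bits, with $\nu$ as in (4). It requires $\Omega(N^\nu)$ bits for every $\varepsilon$ if $p\ge2$, and for every sufficiently small $\varepsilon$ if $p<2$.*

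This section proves the upper bounds. We first show that the heaviest rows can be dropped from the moment. We then construct a sample, and read it in two ways.

### 3.1 A trimmed ambidextrous bound

**Lemma 4 (trimming).** *For every $F\subseteq R$, the following number is safe:*

$$\Bigl(\Bigl(\sum_{R\setminus F}w\Bigr)^{1/r}+|F|^{p/r}\Bigr)^r.$$

*Proof.* Let $\chi$ indicate whether $(X,Y)\in F$. Let $P_j$ be the probability of $\chi=j$, and let $\Phi_j$ be the value of $\Phi$ conditioned on it. Cases with $P_j=0$ are omitted.

Each of $H(X,Y)$, $H(Y|X)$, and $H(X|Y)$ drops by at most $H(\chi)$ when we condition on $\chi$. Their coefficients sum to $r$, so

$$\Phi\le rH(\chi)+P_0\Phi_0+P_1\Phi_1.$$

Put $U_0:=\sum_{R\setminus F}w$ and $U_1:=|F|^p$. Applying (2) to $R\setminus F$, whose degrees are no larger than those of $R$, gives $\Phi_0\le\ln U_0$. All coefficients on the left of (2) are at most $p$, so $\Phi_1\le pH(X,Y\mid\chi=1)\le\ln U_1$. By Jensen's inequality,

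$$\Phi\le r\sum_jP_j\ln\frac{U_j^{1/r}}{P_j}\le r\ln\bigl(U_0^{1/r}+U_1^{1/r}\bigr).\qquad∎$$

This is an entropic version of the triangle inequality for operator norms. It lets us ignore any $o(|R|^{1/p})$ rows at the cost of a factor $1+o(1)$, whatever their weights. For example, let $p=q=3$, and let $R$ be a claw pair with $D$ leaves on each side, next to a matching of $D^3$ rows. The moment exceeds $D^4$, but trimming the middle row gives $O(D^3)$.

### 3.2 A sample that knows its degrees

Fix a constant $0<\eta\le1/4$, a parameter $0<K\le N$, and a sufficiently large integer $L=O(\eta^{-2}\log N)$. Put $\theta:=\min\{1,2L/K\}$. Give each vertex $v$ a hash value $f(v)$, and each pair $(a,b)$ two hash values $g(a,b)$ and $h(a,b)$. For now, all of them are independent and uniform in $(0,1]$. The *sample* consists of the rows of $R$ with

$$\min\{f(a)g(a,b),\;f(b)g(a,b),\;f(a)f(b)h(a,b)\}\le\theta. \tag{5}$$

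A product of at most three uniform variables is at most $\theta$ with probability at most $\theta(1+\ln(1/\theta))^2$. So the expected sample size is $\tilde O(|R|/K)$.

The first two products in (5) provide degree estimates. If $d(v)\ge L$, let $g_v$ be the $L$-th smallest $g$-value among the rows at $v$, and let $\tilde d(v):=L/g_v$, as in [BJK02]. Otherwise let $g_v:=1$ and $\tilde d(v):=d(v)$. Call $v$ *visible* if

$$f(v)\le\rho_v:=\min\{1,\theta/g_v\}.$$

The sample contains every row at $v$ with $g\le\theta/f(v)$. If $f(v)\le\theta$, these are all rows at $v$, and $v$ is visible. Otherwise $v$ is visible exactly when there are at least $L$ of them. Thus the sample tells us whether $v$ is visible and, if so, the values $g_v$ and $\tilde d(v)$.

The third product provides rows to sum over. Call $(a,b)\in R$ *used* if both ends are visible and $h(a,b)\le\min\{1,\theta/(\rho_a\rho_b)\}$. Every used row satisfies (5). Given $g$, a row is used with probability

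$$\pi(a,b):=\min\{\rho_a\rho_b,\theta\}.$$

Put $\tilde w(a,b):=\tilde d(a)^{p-1}\tilde d(b)^{q-1}\ge1$. Call $g$ *good* if $\tilde d\ge d/2$ at all vertices and $|\tilde w-w|\le\eta w$ at all rows. Apply the Chernoff bound to the number of $g$-values below a threshold, at each of the at most $2N$ non-isolated vertices. It shows that $g$ is good with probability at least $0.99$.

**Lemma 5 (variance).** *Fix a good $g$ and a function $0\le\omega\le2w$ on $R$, which may depend on $g$. Then $\hat\Sigma:=\sum_{\text{used rows}}\omega/\pi$ has mean $\sum_R\omega$, and*

$$\operatorname{Var}\hat\Sigma\le3K\sum_R\omega^2+2K^{\bar p}\sum_R\omega. \tag{6}$$

*Proof.* The mean is clear. If $\theta=1$, every row is used and the variance is zero. Otherwise $\theta=2L/K$ and $K>1$. Goodness gives $g_v\le2L/d(v)$, and hence

$$1/\rho_v\le\max\{1,K/d(v)\}. \tag{7}$$

Rows without a common vertex are used independently. For distinct rows $e,e'$ that share $v$, the covariance of their terms is $\omega(e)\omega(e')(1/\rho_v-1)$. By (7) and Cauchy–Schwarz, the covariances at $v$ sum to at most

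$$\frac K{d(v)}\Bigl(\sum_{e\ni v}\omega(e)\Bigr)^2\le K\sum_{e\ni v}\omega(e)^2.$$

Summing over all vertices gives $2K\sum\omega^2$.

The term of a single row $(a,b)$ has variance at most $\omega^2/\pi$. Put $x:=d(a)d(b)$. By (7), $1/\pi\le\max\{K,K^2/x\}$. If $x\ge K$, then $\omega^2/\pi\le K\omega^2$. If $x<K$, we use $\omega\le2x^{p-1}$ to get

$$\omega^2/\pi\le2K^2x^{p-2}\omega\le2K^{\bar p}\omega.$$

Adding these contributions gives (6). ∎

We now explain how to store the sample. Condition (5) depends only on the row itself, so it can be checked at each insertion and deletion. Let $s$ be $100$ times our bound on the expected sample size, capped at $N$. Keep the number of sampled rows and the first $s$ power sums of their identifiers, modulo a prime larger than $|A||B|$. With probability at least $0.99$, the final sample has at most $s$ rows, and Newton's identities then recover it.

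We will choose $K$ in terms of the power of two $m$ with $m\le|R|<2m$. To do so, run one copy for each power of two $m\le N$, and select the right copy at the end with a row counter.

The seeds are short. Lemma 5 needs only four-wise independence of $f$ and pairwise independence of $h$, and the Chernoff bound needs only $O(\log N)$-wise independence of $g$ [SSS95]. For finite precision, round the hash values up, and the inclusion probabilities down, to a grid of mesh $N^{-O(1)}$. The estimator stays unbiased and the bounds change by a factor $1+o(1)$. The whole sketch thus has $\tilde O(\max_m m/K)$ bits.

### 3.3 How to estimate the moment?

In view of (6), we need to control $\sum w^2$, which is itself a bivariate moment.

**Lemma 6 (self-bounding).** *If $q<2$, then $\sum_Rw^2\le M^{1+\gamma}$.*

*Proof.* Put $\lambda:=\gamma/(q-1)$. Since $p\ge q$, we have $\lambda\ge1$. Extending the sum from $R$ to $A\times B$ gives

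$$\sum_Rw^{q/(q-1)}=\sum_Rd(a)^{p\lambda}d(b)^q\le\Bigl(\sum_ad(a)^p\Bigr)^\lambda\sum_bd(b)^q\le M^{\lambda+1}.$$

By Hölder's inequality,

$$\sum_Rw^2\le\Bigl(\sum_Rw\Bigr)^{2-q}\Bigl(\sum_Rw^{q/(q-1)}\Bigr)^{q-1}\le M^{2-q+(\lambda+1)(q-1)}=M^{1+\gamma}.\qquad∎$$

*Proof of the upper bound in Theorem 2.* If $\gamma\ge1$, store all of $R$ using $N$ power sums. Otherwise $1/p+1/q>1$, so $q<2$. Take $\omega:=\tilde w$ and $K:=10^{-3}\eta^2m^{1-\mu}$. We have $m\le M$ and

$$1-\mu=\min\{1/2,1-\gamma\}\le1/\bar p.$$

For good $g$, Lemmas 5 and 6 therefore give

$$\operatorname{Var}\hat\Sigma\le12KM^{1+\gamma}+4K^{\bar p}M\le0.016\,\eta^2M^2.$$

By Chebyshev's inequality, with overall probability above $0.95$ the sample is recovered and $|\hat\Sigma-M|\le2\eta M$. Return $\hat\Sigma/(1-2\eta)$, with $\eta$ small in terms of $\varepsilon$. The space is $\tilde O(N^\mu)$. ∎

### 3.4 How to do without the moment?

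The variance above is driven by a few heavy rows. We now cap the weights, and let the sample find a cap that only few rows exceed.

*Proof of the upper bound in Theorem 3.* Put $\kappa:=\eta^2m^{1/p}/3$. Consider the caps $\tau=1,2,4,\dots,2^{G-1}$, where $G=O(\log N)$ is large enough that $\kappa2^{G-1}\ge2N^r$. Take

$$K:=10^{-3}\eta^4m^{1/\bar p}/G.$$

The space is then $\tilde O(N^{1-1/\bar p})=\tilde O(N^\nu)$.

Fix a good $g$. Let $\Sigma(\tau):=\sum_R\min\{\tilde w,\tau\}$, and let $\hat\Sigma(\tau)$ be its estimator from Lemma 5. Note that $m\le\Sigma(\tau)\le(1+\eta)M$. With $E(\tau):=\max\{\Sigma(\tau),\kappa\tau\}$, inequality (6) gives

$$\operatorname{Var}\hat\Sigma(\tau)\le(3K\tau+2K^{\bar p})\Sigma(\tau)\le\Bigl(\frac{3K}\kappa+\frac{2K^{\bar p}}m\Bigr)E(\tau)^2\le\frac{0.011\,\eta^2}GE(\tau)^2.$$

So with overall probability above $0.95$, the sample is recovered and

$$|\hat\Sigma(\tau)-\Sigma(\tau)|\le\eta E(\tau)\quad\text{for all caps }\tau. \tag{8}$$

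Choose the least cap with $\hat\Sigma(\tau)\le2\kappa\tau$. The largest cap qualifies by (8), so the choice exists. We claim that

$$\kappa\tau/2\le\Sigma(\tau)\le3\kappa\tau. \tag{9}$$

If the right inequality failed, (8) would give $\hat\Sigma(\tau)\ge(1-\eta)\Sigma(\tau)>2\kappa\tau$. The left inequality holds for $\tau=1$ because $m\ge\kappa$. For $\tau>1$, minimality gives $\hat\Sigma(\tau/2)>\kappa\tau$. By (8) this forces $\Sigma(\tau/2)\ge\kappa\tau/2$, and $\Sigma$ is nondecreasing.

Now (8) and (9) give $|\hat\Sigma(\tau)-\Sigma(\tau)|\le2\eta\Sigma(\tau)$. Let $F$ be the set of rows with $\tilde w>\tau$. By (9), $|F|\le\Sigma(\tau)/\tau\le3\kappa$. Since $r\le2p$,

$$|F|^p\le\eta^{2p}m\le\eta^r\Sigma(\tau),\qquad\text{and}\qquad\sum_{R\setminus F}w\le\frac{\Sigma(\tau)}{1-\eta}.$$

By Lemma 4, $(1+\eta)^r\Sigma(\tau)/(1-\eta)$ is safe. So is the output

$$U:=\frac{(1+\eta)^r}{(1-\eta)(1-2\eta)}\,\hat\Sigma(\tau),$$

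which is at least as large. Finally, $U\le(1+O(\eta))M\le(1+\varepsilon)M$ for small $\eta$. ∎

## 4 Why Smaller Sketches Fail

We prove one lower bound for each term of (3) and (4). The first two subsections use insertions only. The next two use deletions, and the last one records what happens when the task is varied. To *attach leaves* to a vertex means to join it to fresh vertices.

### 4.1 A hidden biclique

**Proposition 7.** *If $\gamma\ge1$, estimating $M$ within any fixed factor requires $\Omega(N)$ bits, even without deletions.*

*Proof.* We reduce from index. Fix a large constant $k$, and put $W:=nk^{p+q}$. Take $n$ disjoint blocks, each with $k$ left and $k$ right vertices. Alice turns block $j$ into a biclique whenever $z_j=1$. In block $i$, Bob attaches $\lceil W^{1/p}\rceil$ leaves to every left vertex and $\lceil W^{1/q}\rceil$ leaves to every right vertex. There are $O(n)$ rows.

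If $z_i=0$, then $M\le(2k+1+o(1))W$. If $z_i=1$, the biclique in block $i$ contributes at least $k^2W^{2-1/p-1/q}\ge k^2W$. The ratio grows without bound in $k$. ∎

### 4.2 A square or two Z-shapes

**Proposition 8.** *Even without deletions, $\Omega(\sqrt N)$ bits are required (a) to return a safe $U\le(1+\varepsilon)M$ for sufficiently small $\varepsilon$, and (b) to estimate $M$ within any fixed factor.*

*Proof.* We reduce from hidden matching, using vertices $a_{i,c}$ and $b_{i,c}$ for $i\le n$ and $c\in\{0,1\}$. For each of his pairs and each $c$, Bob inserts

$$(a_{i,c},\,b_{j,c\oplus\sigma_{ij}})\quad\text{and}\quad(a_{j,c},\,b_{i,c\oplus\sigma_{ij}}).$$

(a) Alice inserts $(a_{i,z_i},b_{i,z_i})$ for every $i$, so there are $2n$ rows in all. The $n/2$ unmatched indices give isolated rows. In the aligned case, each pair gives a $2\times2$ biclique and two isolated rows. By Lemma 1, every safe number is then at least

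$$\tfrac n4(2^{p+q}+2)+\tfrac n2.$$

In the crossed case, each pair gives two paths of three rows, that is, two copies of the Z-shaped relation of [LW25]. Then

$$M=\tfrac n4(2^{p+q-1}+2^p+2^q)+\tfrac n2.$$

The first quantity exceeds the second by $\frac n8(2^p-2)(2^q-2)$. So $U$ separates the cases when $\varepsilon$ is small.

(b) Fix a large constant $k$, and put $D:=\lceil k^q\rceil$. Replace every vertex by $k$ clones, and each of Bob's rows by a $k\times k$ biclique. Instead of her earlier rows, Alice attaches $D$ leaves to every clone of $a_{i,z_i}$ and $b_{i,z_i}$. There are $O(n)$ rows.

In the aligned case, $M\ge\frac n2k^2D^{p+q-2}$. In the crossed case, each of Bob's $nk^2$ rows has one end of degree $k$ and one of degree at most $2D$. Counting Alice's $2nkD$ rows as well,

$$M\le n(2D)^{p-1}(k^{q+1}+2kD)\le3nkD(2D)^{p-1}.$$

The ratio is $\Omega(kD^{q-2})=\Omega(k^{(q-1)^2})$, which is unbounded in $k$. ∎

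### 4.3 Deletions hide a claw

The remaining exponents come from the following stream. We insert many random claws, and then delete all but one of them, except for a little residue. The residue prevents the sketch from recovering the surviving claw by subtraction. Dark and Konrad [DK20] likewise delete most of a random input to prove lower bounds for matching and vertex cover. We need a version that bounds the information about the whole claw.

Let $x$ be an $n\times k$ array of independent Bernoulli$(\beta)$ bits, with *lines* $x_1,\dots,x_n\in\{0,1\}^k$. Independently, pick a uniform $J\in\{1,\dots,n\}$, and a set $T$ that contains each cell independently with probability $1/(2k)$. Let $V$ consist of $J$, $T$, and the entries of $x$ that lie neither in $T$ nor in line $J$.

**Lemma 9 (hiding).** *Let $\Pi$ be a function of $x$ with at most $2^S$ values. Let $y$ be a fresh line of independent Bernoulli$(\beta)$ bits. Then $(\Pi,V,x_J)$ and $(\Pi,V,y)$ are within total variation distance $\sqrt{2kS/n}$.*

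*Proof.* For a cell $c$ and a set $E$ of cells, put

$$\iota(c,E):=I(x_c;\Pi\mid\text{the entries outside }E\cup\{c\}).$$

As the entries are independent, this is also the information that $\Pi$ and those entries together hold about $x_c$. So $\iota(c,E)$ cannot increase when $E$ grows.

Give the cells independent uniform labels in $[0,1]$, and let $T_\lambda$ be the set of cells with label below $\lambda$. Apply the chain rule in decreasing order of labels, and average over the labels:

$$S\ge I(x;\Pi)=\sum_c\int_0^1\mathbb E\,\iota(c,T_\lambda)\,d\lambda\ge\frac1{2k}\sum_c\mathbb E\,\iota(c,T). \tag{10}$$

Let $T^i$ be $T$ with line $i$ removed. The event $T=T^i$ is independent of $T^i$ and has probability $(1-1/(2k))^k\ge1/2$. Hence

$$\sum_{c\in\text{line }i}\mathbb E\,\iota(c,T)\ge\frac12\sum_{c\in\text{line }i}\mathbb E\,\iota(c,T^i)\ge\frac12I(x_i;\Pi\mid V,J=i).$$

The last step is the chain rule along line $i$, combined with the monotonicity of $\iota$. Summing over $i$ and using (10) gives $I(x_J;\Pi\mid V)\le4kS/n$. Since $x_J$ is independent of $V$, this quantity equals $I(x_J;\Pi,V)$. Pinsker's inequality now gives the claim. ∎

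We also need the residue to be light. A binomial variable $t$ of mean at most $1$ has $\mathbb E\,e^t\le e^{e-1}$. So $\mathbb E\,t^p\le c_p$ for a constant $c_p$. If $t_i$ counts the cells of $T$ in line $i$, then with probability at least $0.99$,

$$\sum_it_i\le\sum_it_i^p\le100c_pn. \tag{11}$$

### 4.4 Proof of the remaining exponents

In the two proofs below, the estimates hold when (11) and the law of large numbers do. That has probability at least $0.99-o(1)$. If two random streams then have disjoint ranges of correct answers, the outputs of a correct sketch are at total variation distance at least $0.3$ for large $n$. We apply Lemma 9 after conditioning on the sketch's randomness.

**Proposition 10.** *If $\gamma<1$, estimating $M$ within any fixed factor requires $\Omega(N^\gamma)$ bits.*

*Proof.* Fix a small constant $\beta$, and put $C:=(100c_p+2)/\beta^2$ and

$$u:=\lceil n^{1/p}\rceil,\qquad v:=\lceil n^{1-1/p}/C\rceil,\qquad k:=\lceil C^qn^{1-\gamma}\rceil.$$

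All three tend to infinity, and $k=o(u)$ because $1-\gamma<1/p$. Moreover,

$$u^p\sim n,\qquad kv^q\sim n,\qquad ku^{p-1}v^{q-1}\sim Cn.$$

Insert $(a_i,b_{ij})$ for each cell with $x_{ij}=1$, and let $\Pi$ be the $S$-bit memory at this point. Delete every row whose cell lies neither in $T$ nor in line $J$. Then attach $u$ leaves to $a_J$, and $v$ leaves to each $b_{Jj}$ with $y_j=1$. Here $y$ is either $x_J$ or a fresh line. The output is a function of $(\Pi,V,y)$. The final relation has $O(n)$ rows, so we may take $n=\Theta(N)$.

Call a row $(a_J,b_{Jj})$ *special* if $x_{Jj}=y_j=1$. Each special row has weight $(1+o(1))Cn/k$. The other rows contribute as follows:

- the residue outside line $J$, at most $100c_pn$;
- the non-special rows at $a_J$, at most $(u+k)^p\sim n$;
- the leaves at the vertices $b_{Jj}$, at most $k(v+1)^q\sim n$.

Together they contribute at most $(\beta^2+o(1))Cn$.

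If $y=x_J$, there are $(\beta+o(1))k$ special rows, so $M\ge(\beta-o(1))Cn$. If $y$ is fresh, there are $(\beta^2+o(1))k$ of them, so $M\le(2\beta^2+o(1))Cn$. For small $\beta$, the sketch must distinguish the two cases. Lemma 9 gives $S=\Omega(n/k)=\Omega(N^\gamma)$. ∎

For safe numbers, a large moment is not enough, because the special rows could be trimmed. We hide a biclique instead, one claw at a time, using a standard hybrid argument.

**Proposition 11.** *For every fixed $\varepsilon>0$, returning a safe $U\le(1+\varepsilon)M$ requires $\Omega(N^{1-1/p})$ bits.*

*Proof.* Fix a large integer $\ell$, and put

$$\beta:=1/\ell,\qquad C:=100c_p\ell^q,\qquad k:=\lceil\ell(Cn)^{1/p}\rceil.$$

Take $\ell$ arrays $x^1,\dots,x^\ell$. For $s=1,\dots,\ell$ in turn, insert $(a_i^s,b_{ij})$ for each cell with $x^s_{ij}=1$. Then delete every row whose cell lies neither in $T$ nor in line $J$. In *experiment $s$*, the $J$-th lines of $x^s,\dots,x^\ell$ coincide, and all else is independent.

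The residue of a line $i\ne J$ lies inside an $\ell\times t_i$ biclique. So the residue contributes at most $\ell^q\sum_it_i^p\le Cn$ to $M$. The final relation has $O(n)$ rows, and we take $n=\Theta(N)$. Each $a_J^s$ has degree $(1+o(1))k/\ell\sim(Cn)^{1/p}$.

In experiment $1$, line $J$ gives a biclique with $\ell$ left vertices. By Lemma 1, every safe number is at least $(\ell^q-o(1))Cn$.

In experiment $\ell$, the degrees $d(b_{Jj})$ are independent binomial variables of mean $1$. So line $J$ contributes

$$(1+o(1))(k/\ell)^{p-1}\sum_jd(b_{Jj})^q\le(c_p\ell+o(1))Cn,$$

and $M\le(c_p\ell+1+o(1))Cn$. Since $q>1$, the sketch must distinguish experiments $1$ and $\ell$ when $\ell$ is large.

Now compare experiments $s$ and $s+1$. Generate $x^{s+1},\dots,x^\ell$ by drawing independent arrays and overwriting their $J$-th lines with a common line $y$. Taking $y=x_J^s$ gives experiment $s$, and a fresh $y$ gives experiment $s+1$. Condition on $x^1,\dots,x^{s-1}$ and on the later arrays as first drawn. The memory $\Pi$ after the insertion of $x^s$ is then a function of $x^s$. The rest of the stream is a function of $(V,y)$, with $V$ defined from $x^s$.

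Lemma 9 thus applies to each consecutive pair of experiments. By the triangle inequality, $0.3\le\ell\sqrt{2kS/n}$, so $S=\Omega(n/k)=\Omega(N^{1-1/p})$. ∎

Propositions 7, 8(b), and 10 complete the proof of Theorem 2. Propositions 8(a) and 11 complete the proof of Theorem 3.

### 4.5 Can the task be changed?

One might hope that an estimator designed for a single query, without entropy, could match the ambidextrous bound in less space. For biclique queries it cannot.

**Corollary 12 (all estimators).** *Let $p\ge q\ge2$ be integers, and let $\#:=\bigl|\bigwedge_{i\le q,\,j\le p}R(A_i,B_j)\bigr|$. For every fixed $\varepsilon>0$, returning a number in $[\#,(1+\varepsilon)M]$ can be done with $\tilde O(N^{1-1/p})$ bits and requires $\Omega(N^{1-1/p})$ bits.*

*Proof.* In a uniform row of the join, all pairs $(X_i,Y_j)$ have the same distribution. Hence

$$\ln\#\le H(X_1,Y_1)+\sum_{j>1}H(Y_j|X_1)+\sum_{i>1}H(X_i|Y_1)=\Phi.$$

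So every safe number is at least $\#$, and Theorem 3 gives the upper bound. The proof of Proposition 11 uses safety only to get $U\ge\ell^qd^p$ from an $\ell\times d$ biclique. That also follows from $U\ge\#$. ∎

The case $p=q=2$ is the quadrilateral example. One might also hope for an output that is always safe. The coding argument of [AMS99] rules this out.

**Proposition 13 (certainty).** *Let $0<\varepsilon<(2^p-2)/8$. A sketch whose output is always safe, and is at most $(1+\varepsilon)M$ with probability $2/3$, requires $\Omega(N)$ bits, even without deletions.*

*Proof.* Take a binary code of length $n$, size $2^{\Omega(n)}$, and distance at least $n/4$. For codewords $x$ and $y$, insert all rows $(a_{i,x_i},b_i)$ and then all rows $(a_{i,1-y_i},b_i')$. If $x=y$, the result is a matching and $M=2n$. Otherwise Lemma 1 shows that safe numbers are at least $2n+(2^p-2)n/4>(1+\varepsilon)2n$.

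Fix the randomness so that the output on $(x,x)$ is at most $(1+\varepsilon)2n$ for at least two thirds of the codewords. If two of these codewords led to the same memory after the first half of the stream, some output would be unsafe. So there are $2^{\Omega(n)}$ memory states. ∎

## 5 Conclusions

For all $p,q>1$ and small fixed relative error, we determined the one-pass space exponent of the bivariate moment under insertions and deletions. We did the same for a safe number that is as tight as the moment. Both exponents exceed the dexterous one. When $q(1-1/p)>1/2$, the bound is polynomially cheaper than the moment, because the rows that make the moment hard to estimate can be trimmed.

Propositions 10 and 11 use deletions and pass through relations with more than $N$ rows. For append-only tables, our results therefore leave open the moment when $1/2<\gamma<1$ and the safe number when $p>2$. Multiple passes, higher arities, and the exact cost of the caterpillar bounds also remain open.
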